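# The size of exact semidefinite formulations for sparse box-constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a box-constrained quadratic program in $n$ variables whose graph has treewidth $\kappa$. Suppose that the variables with positive square coefficients have degree at most $\delta$ and form connected groups of at most three. The convex hull of the lifted problem is then known to have a semidefinite formulation of size $2^{O(\kappa\delta)}n$. We prove that this exponent is optimal for all $\kappa\ge2$ and $\delta\ge1$, even when no two such variables are adjacent. Hence these parameters guarantee polynomial size if and only if $\kappa\delta\in O(\log n)$. The same construction shows that the nonadjacent case is NP-hard at treewidth two. We then show that compact formulations can fail to exist even when the problem is easy. For a family with only three positive square coefficients, which is solvable in polynomial time, every exact semidefinite formulation has size $n^{\Omega(\sqrt{\log n})}$.

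## 1. Introduction

This paper concerns exact convex formulations of the problem
$$
\min\{x^\top Qx+c^\top x:\ x\in[0,1]^n\}, \tag{QP}
$$
where $Q$ is symmetric and sparse. We use the graph model of [8, 13]. The graph $G=(V,E,L)$ has a node for each variable and an edge $\{i,j\}$ whenever $q_{ij}\neq0$. Node $i$ carries a plus loop if $q_{ii}>0$ and a minus loop if $q_{ii}<0$. Nodes with plus loops are called *plus nodes*. Loops do not count towards degrees. Define
$$
\begin{aligned}
\mathcal S(G):=\{z\in\mathbb R^{V\cup E\cup L}:\ & z_i\in[0,1]\ \ \forall i\in V,\quad z_{ij}=z_iz_j\ \ \forall\{i,j\}\in E,\\
& z_{ii}\ge z_i^2\text{ for plus loops},\quad z_{ii}\le z_i^2\text{ for minus loops}\},
\end{aligned}
$$
and $\mathrm{QP}(G):=\operatorname{conv}\mathcal S(G)$. Problem (QP) amounts to minimizing a linear function over $\mathrm{QP}(G)$. For the loopless complete graph on $N$ nodes, this set is the Boolean quadric polytope $\mathrm{BQP}_N$.

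The *semidefinite extension complexity* $\operatorname{sxc}(C)$ of a convex set $C$ is the least $r$ such that $C$ is an affine image of a set $\{w:\mathcal M(w)\succeq0\}$, where $\mathcal M$ is an affine map into the symmetric $r\times r$ matrices. Linear and second-order cone (SOC) constraints can be included as diagonal blocks. Taking affine images or affine sections does not increase $\operatorname{sxc}$.

In the absence of plus loops, treewidth $\kappa$ gives a linear formulation of size $O(2^\kappa n)$ [4], and large treewidth rules out small linear formulations [1]. Dey and Khajavirad [8] proved that $\mathrm{QP}(G)$ is SOC-representable whenever the plus nodes form a stable set. Khajavirad obtained semidefinite formulations for a larger class, with the following size bound.

**Proposition 1** ([13, Section 4.1]). *Let $\kappa,\delta\ge1$. Suppose that $G$ has $n$ nodes and treewidth at most $\kappa$, that its plus nodes have degree at most $\delta$, and that they induce components with at most three nodes. Then $\operatorname{sxc}(\mathrm{QP}(G))\le 2^{O(\kappa\delta)}n$.*

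The parameter $\delta$ has no counterpart in the binary theory. It appears because the formulations enumerate the binary assignments to the neighbors of each plus node. This raises two questions. Can the enumeration be avoided, so that treewidth alone controls the size? If not, is there at least a compact formulation for the classes that are solved in polynomial time by hyperplane arrangements [2, 7]?

We answer both questions negatively. All our graphs have stable sets of plus nodes, so an exact formulation always exists and only its size is at issue. Our contributions are the following.

(i) For all $\kappa\ge2$ and $\delta\ge1$, we construct a graph with these parameters and $(\kappa\delta)^{O(1)}$ nodes for which $\operatorname{sxc}(\mathrm{QP}(G))\ge2^{\Omega(\kappa\delta)}$ (Theorem 1). This matches Proposition 1. As a condition on these two parameters, the sufficient condition $\kappa\delta\in O(\log n)$ of [13] is therefore also necessary (Corollary 1).

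(ii) Problem (QP) is NP-hard on graphs of treewidth two whose plus nodes form a stable set. Under the Exponential Time Hypothesis, the exponential dependence on $\delta$ is unavoidable for any algorithm (Theorem 2).

(iii) Let $K^+_{3,m}$ be the complete bipartite graph with plus loops on its three-node side and no other loops. Linear optimization over $\mathrm{QP}(K^+_{3,m})$ takes polynomial time, yet $\operatorname{sxc}(\mathrm{QP}(K^+_{3,m}))\ge m^{\Omega(\sqrt{\log m})}$ (Theorem 3).

The closest earlier result is due to Del Pia and Khajavirad [7], who solve (QP) on forests and prove it strongly NP-hard at treewidth two. Their hardness result cannot extend to stable plus nodes unless P = NP, because that case has a pseudopolynomial algorithm (see Section 2.3).

We use two external lower bounds. Result (i) transfers the recent exponential bound of [9]; see [14] for related work. Result (iii) uses the theorem of Lee, Raghavendra and Steurer [15] relating sums of squares to positive semidefinite rank. A separation between polynomial-time optimization and compact semidefinite formulations was recently obtained for the perfect matching polytope [16]. Result (iii) gives such a separation for quadratic programs of treewidth three.

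**Organization.** Section 2 contains the tight bound and the hardness result. Section 3 treats graphs with three plus nodes.

## 2. A tight bound in terms of treewidth and degree

In this section we show that a plus node of degree $\delta$ can carry $\Omega(\delta)$ bits across a separator, even though it has no edge to any other plus node. We use the following known result.

**Proposition 2** ([9, Theorem B.3]). *There are graphs on $N$ nodes whose stable set polytopes have semidefinite extension complexity $2^{\Omega(N)}$.*

Each such polytope is a projection of the face of $\mathrm{BQP}_N$ on which the products of adjacent variables vanish. Hence $\operatorname{sxc}(\mathrm{BQP}_N)\ge2^{\Omega(N)}$.

**Theorem 1.** *For all integers $\kappa\ge2$ and $\delta\ge1$, there is a graph $G$ with $O(\kappa^3\delta^5)$ nodes such that:*

*(i) $G$ has treewidth at most $\kappa$;*

*(ii) the plus nodes form a stable set and have degree at most $\delta$;*

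*(iii) a face of $\mathrm{QP}(G)$ projects onto $\mathrm{BQP}_N$ for some $N\ge\kappa\delta/14$.*

*In particular, $\operatorname{sxc}(\mathrm{QP}(G))\ge2^{\Omega(\kappa\delta)}$.*

Only the last sentence depends on Proposition 2. The earlier bound of [15, Theorem 1.1] gives $2^{\Omega((\kappa\delta)^{2/13})}$ in its place.

**Corollary 1.** *Let $\kappa(n)\ge2$ and $\delta(n)\ge1$ be integer-valued functions. The sets $\mathrm{QP}(G)$ have polynomial-size semidefinite formulations for all graphs satisfying the assumptions of Proposition 1 with these parameters if and only if $\kappa(n)\delta(n)\in O(\log n)$. The same holds if the plus nodes are required to form a stable set.*

*Proof.* Sufficiency is Proposition 1. Suppose that $\kappa\delta/\log n\to\infty$ along a subsequence. For large $n$, choose $2\le\kappa'\le\kappa$ and $1\le\delta'\le\delta$ with
$$
\min\{\kappa\delta,\log^2n\}\le\kappa'\delta'\le2\log^2n.
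$$
The graph of Theorem 1 for $\kappa',\delta'$ has fewer than $n$ nodes. After padding it with isolated nodes, we obtain $n$-node graphs with extension complexity $n^{\omega(1)}$. ∎

### 2.1. The product gadget

We allow a plus node to range over an interval $[0,U]$ instead of $[0,1]$. This changes $\mathrm{QP}(G)$ only by a scaling of coordinates. We use the same letter for a node and its value.

Let $R_t:=2^{2^t}$, so that $R_{t+1}=R_t^2$. We define a graph $\Gamma_t(u,h)$, called a *gadget of level $t$*. Its terminals $u$ and $h$ are plus nodes. The node $h$ is its *head* and has range $[0,R_t-1]$. The range of $u$ is arbitrary. Each gadget comes with *conditions*, which we will later enforce by passing to faces.

The gadget $\Gamma_0(u,h)$ has one further node $y$, which is loopless and adjacent to $u$ and $h$. Its condition is
$$
y=h\in\{0,1\}. \tag{1}
$$

The gadget $\Gamma_{t+1}(u,h)$ has four new plus nodes $a,b,a',b'$ with range $[0,R_t-1]$. It is the union of the eight internally disjoint gadgets
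$$
\begin{gathered}
\Gamma_t(h,a),\ \Gamma_t(h,b),\ \Gamma_t(a,b),\qquad
\Gamma_t(h,a'),\ \Gamma_t(h,b'),\ \Gamma_t(a',b'),\\
\Gamma_t(u,a),\ \Gamma_t(u,b').
\end{gathered}
$$
Its conditions are
$$
h=a+R_tb,\qquad h=a'+R_tb'. \tag{2}
$$
Thus $h$ is split into two digits twice. The low digit of the first copy and the high digit of the second copy are passed to $u$. Using two copies keeps the treewidth at two.

**Lemma 1.** *The gadget $\Gamma_t(u,h)$ has the following properties.*

*(i) It has $O(8^t)$ nodes, and its plus nodes form a stable set. The degree of $u$ is $2^t$, the degree of $h$ is at most $2\cdot2^t$, and every other degree is at most $3\cdot2^t$.*

*(ii) It has a tree decomposition of width two with a bag containing $u$ and $h$.*

*(iii) The conditions of the gadget and of all gadgets nested in it can be satisfied if and only if $h$ is an integer. In that case they determine all internal nodes, independently of $u$. These nodes take integer values, and the neighbors $y_0,\dots,y_{2^t-1}$ of $u$, in a fixed order, are the binary digits of $h$.*

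*Proof.* All claims are clear for $t=0$. Consider $\Gamma_{t+1}(u,h)$.

For (i), node $u$ is the first terminal of two subgadgets, and $h$ is the first terminal of four. Each of $a,b,a',b'$ is a terminal of at most three. Every edge belongs to a gadget of level zero and so has a loopless end.

For (ii), take the path of bags
$$
\{h,a,b\},\quad\{u,h,a\},\quad\{u,h,b'\},\quad\{h,a',b'\}.
$$
The two terminals of each subgadget lie in one of these bags, to which we attach its decomposition.

For (iii), the subgadgets require exactly that $a,b,a',b'\in\{0,\dots,R_t-1\}$. Then (2) is solvable if and only if $h$ is an integer, and $(a,b)=(a',b')$ is its expansion in base $R_t$. The neighbors of $u$ are the binary digits of $a$ and of $b'$, which together are the binary digits of $h$. ∎

For each gadget $\Gamma_t(u,h)$, define the linear function
$$
\pi_{uh}(z):=\sum_{i=0}^{2^t-1}2^i z_{uy_i}.
$$
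By Lemma 1(iii), $\pi_{uh}(z)=uh$ at every point of $\mathcal S(G)$ that satisfies all conditions inside the gadget. So $\pi_{uh}$ substitutes for the missing edge variable.

### 2.2. Embedding the Boolean quadric polytope

Fix $\kappa\ge2$ and $t\ge0$, and let $N:=\kappa2^t$. We identify a vector $\xi\in\{0,1\}^N$ with $\kappa$ integers of $2^t$ bits each. List all unordered pairs of bit positions, including pairs of equal positions, as $(\alpha_j,\beta_j)$ for $j\in[J]$, where $J=N(N+1)/2$.

The graph $G_{\kappa,t}$ is built as follows.

- For $i\in[\kappa]$ and $j\in[J]$, there is a plus node $h_{i,j}$ with range $[0,R_t-1]$. For $j<J$, there is a gadget $\Gamma_t(h_{i,j+1},h_{i,j})$.
- For $j\in[J]$, there is a plus node $v_j$ with range $[0,1]$. Suppose that position $\alpha_j$ belongs to the $i$th integer and $\beta_j$ to the $i'$th. We add gadgets $\Gamma_t(v_j,h_{i,j})$ and $\Gamma_t(v_j,h_{i',j})$, which are distinct even if $i=i'$. Let $y^j$ be the neighbor of $v_j$ that represents position $\alpha_j$ in the first gadget. Let $\bar y^j$ be the neighbor that represents $\beta_j$ in the second.

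The *conditions of level $t+1$* are
$$
h_{i,j+1}=h_{i,j}\quad\forall i\in[\kappa],\ j<J,\qquad\qquad v_j=y^j\quad\forall j\in[J]. \tag{3}
$$
Let $C_{-1}$ be the box of all node values. For $0\le s\le t+1$, let $C_s$ be the set of points in the box that satisfy all conditions of level at most $s$. For a point $x$ in the box, let $\hat x\in\mathcal S(G_{\kappa,t})$ be its lift, in which every loop variable equals the corresponding square.

We measure the violation of the conditions of level $s$ by a linear function $\Delta_s(z)$:

- $\Delta_0$ is the sum of $z_h+z_y-2z_{hy}$ over all gadgets of level zero.
- For $1\le s\le t$, expand $(h-a-R_{s-1}b)^2+(h-a'-R_{s-1}b')^2$ for each gadget of level $s$. Replace the squares by loop variables and the six mixed products by the functions $\pi$ of the corresponding subgadgets. Then $\Delta_s$ is the sum of these expressions.
- $\Delta_{t+1}$ is the sum of the expressions $(h_{i,j+1}-h_{i,j})^2$, linearized in the same way, and of the terms $z_{v_j}+z_{y^j}-2z_{v_jy^j}$.

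All loop variables have nonnegative coefficients in each $\Delta_s$.

**Lemma 2.** *Let $0\le s\le t+1$ and $x\in C_{s-1}$. Then $\Delta_s(\hat x)\ge0$, with equality if and only if $x\in C_s$. Moreover,*
$$
\operatorname{dist}_\infty(x,C_s)\le2R_t\sqrt{\Delta_s(\hat x)}. \tag{4}
$$

*Proof.* Write $\Delta:=\Delta_s(\hat x)$. Since $x\in C_{s-1}$, every function $\pi$ occurring in $\Delta_s$ equals the product that it replaces. Consequently:

- for $s=0$, $\Delta$ is the sum of the terms $h(1-y)+y(1-h)$;
- for $1\le s\le t$, $\Delta$ is the sum of the squared residuals of the equations (2) of level $s$;
- for $s=t+1$, $\Delta=\sum(h_{i,j+1}-h_{i,j})^2+\sum|v_j-y^j|$.

This proves the first statement. If $\Delta\ge1/4$, then (4) holds because $0\in C_s$ and all sides of the box are shorter than $R_t$.

Let $\Delta<1/4$. Round every variable occurring in a condition of level $s$ to the nearest integer. Variables occurring in conditions of lower level are already integers, so those conditions remain satisfied.

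If $s\ge1$, each right-hand side in (2) or (3) is an integer, and the left-hand side is within $\sqrt\Delta<1/2$ of it. If $s=0$, the term $h(1-y)+y(1-h)$ is at least each of $\min\{h,1-h\}$, $\min\{y,1-y\}$ and $|h-y|$. So $h$ and $y$ round to the same value and move by at most $\Delta$. In both cases the rounded point lies in $C_s$ and is within distance $\sqrt\Delta$ of $x$. ∎

*Proof of Theorem 1.* If $\delta<7$, take the loopless complete graph on $\kappa+1$ nodes. Otherwise, choose $t$ with $2^t\le\delta/7<2^{t+1}$ and let $G:=G_{\kappa,t}$. Then $N\ge\kappa\delta/14$, and the number of nodes is $O(\kappa J8^t)=O(\kappa^3\delta^5)$.

By Lemma 1(i), the plus nodes form a stable set. Each $h_{i,j}$ is the first terminal of at most one gadget of level $t$ and the head of at most three. Its degree is therefore at most $7\cdot2^t\le\delta$. All other degrees are at most $3\cdot2^t$.

To bound the treewidth, start with the nodes $h_{1,1},\dots,h_{\kappa,1}$. At stage $j$, add and then remove $v_j$. Then, if $j<J$, for each $i$ in turn add $h_{i,j+1}$ and remove $h_{i,j}$. This gives a path of bags of size at most $\kappa+1$, and the terminals of each gadget of level $t$ share a bag. Attaching the decompositions of Lemma 1(ii) gives width at most $\kappa$.

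It remains to prove (iii). Let $\mathcal S_{-1}:=\mathcal S(G)$ and $\mathcal S_s:=\{z\in\mathcal S_{s-1}:\Delta_s(z)=0\}$. We claim that $\Delta_s\ge0$ on $\mathcal S_{s-1}$ and that the node values of every point of $\mathcal S_s$ lie in $C_s$. Indeed, if $z\in\mathcal S_{s-1}$ has node values $x$, then $x\in C_{s-1}$ by induction. Hence
$$
\Delta_s(z)\ge\Delta_s(\hat x)\ge0,
$$
and $\Delta_s(z)=0$ implies $x\in C_s$ by Lemma 2. The same lemma shows that $\hat x\in\mathcal S_s$ for all $x\in C_s$.

Thus $\operatorname{conv}\mathcal S_s$ is a face of $\operatorname{conv}\mathcal S_{s-1}$ for each $s$. It follows that
$$
\operatorname{conv}\mathcal S_{t+1}=\mathrm{QP}(G)\cap\{\Delta_0=\dots=\Delta_{t+1}=0\}
$$
is a face of $\mathrm{QP}(G)$.

By Lemma 1(iii) and (3), the points of $C_{t+1}$ correspond bijectively to the vectors $\xi\in\{0,1\}^N$. At the point corresponding to $\xi$, we have
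$$
z_{v_j\bar y^j}=\xi_{\alpha_j}\xi_{\beta_j}\qquad\forall j\in[J]. \tag{5}
$$
Projecting the face onto these coordinates gives $\mathrm{BQP}_N$. ∎

### 2.3. Computational hardness

The face above is reached in $t+2$ successive steps. Since $t$ is logarithmic in $N$, these steps can be replaced by penalties of polynomial encoding length.

**Theorem 2.** *Problem (QP) is NP-hard on graphs of treewidth at most two whose plus nodes form a stable set. Under the Exponential Time Hypothesis, it cannot be solved on these graphs in time $2^{o(\delta)}$ times a polynomial in the input length, where $\delta$ is the maximum degree of a plus node.*

*Proof.* We reduce from the maximum stable set problem. After padding, the given graph $H$ has $N=2\cdot2^t$ nodes. Its stability number is $-\varphi^*$, where
$$
\varphi^*:=\min_{\xi\in\{0,1\}^N}\Big(\sum_{\{\alpha,\beta\}\in E(H)}\xi_\alpha\xi_\beta-\sum_\alpha\xi_\alpha\Big).
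$$
By (5), there is a quadratic function $g_{t+1}$, supported on the edges of $G_{2,t}$ and with coefficients in $\{0,\pm1\}$, such that $\min_{C_{t+1}}g_{t+1}=\varphi^*$.

For $s=t+1,t,\dots,0$, let $\Lambda_s$ be $2R_t$ times the sum of the absolute values of the coefficients of $g_s$. This is a Lipschitz constant for $g_s$ on the box in the maximum norm. Define
$$
K_s:=2(t+2)\Lambda_s^2R_t^2,\qquad g_{s-1}(x):=g_s(x)+K_s\Delta_s(\hat x).
$$
For $x\in C_{s-1}$, inequality (4) gives
$$
g_{s-1}(x)\ge\min_{C_s}g_s-2\Lambda_sR_t\sqrt{\Delta_s(\hat x)}+K_s\Delta_s(\hat x)\ge\min_{C_s}g_s-\frac1{2(t+2)}.
$$
Also, $g_{s-1}=g_s$ on $C_s$. Hence the minimum of $g_{-1}$ over the box lies in $[\varphi^*-\frac12,\varphi^*]$, and it determines the integer $\varphi^*$.

The coefficients of each $\Delta_s$ sum in absolute value to at most $(NR_t)^{O(1)}$, and $\log R_t=O(N)$. Therefore $\log\Lambda_{t+1}=O(N)$ and $\log\Lambda_{s-1}\le2\log\Lambda_s+O(N)$. After $t+2$ steps, all coefficients have $O(2^tN)=O(N^2)$ bits. This remains true after rescaling to the unit box.

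The graph of $g_{-1}$, including its loops, is a subgraph of $G_{2,t}$. This proves NP-hardness. Since $\delta=O(N)$, the second statement follows because the Exponential Time Hypothesis excludes a $2^{o(N)}$ algorithm for maximum stable set [12]. ∎

Large coefficients are unavoidable here unless P = NP. If the data are integral and the plus nodes form a stable set, then some optimal solution is binary outside the plus nodes, and each of its plus coordinates $x_i$ is a multiple of $1/(2q_{ii})$. For bounded treewidth, dynamic programming over these values takes pseudopolynomial time.

## 3. Graphs with three plus nodes

Let $K^+_{p,m}$ be the complete bipartite graph with $p$ plus nodes $x_1,\dots,x_p$ on one side and $m$ loopless nodes $y_1,\dots,y_m$ on the other. For fixed $p$, Problem (QP) on this graph is easy. Given $x$, an optimal $y_j$ is determined by the sign of an affine function of $x$. So it suffices to try the $O(m^p)$ vectors $y$ given by the cells of a hyperplane arrangement, as in [2], and to minimize a separable convex function of $x$ for each.

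**Theorem 3.** *There is a constant $c>0$ such that, for all sufficiently large $m$,*
$$
\operatorname{sxc}(\mathrm{QP}(K^+_{3,m}))\ge m^{c\sqrt{\log m}}.
$$

The proof has three steps. We first show that a small formulation yields small sum-of-squares certificates for all nonnegative concave quadratics of rank three on $\{0,1\}^m$. We then construct such a quadratic with no certificate of low degree. Finally, we apply the theorem of [15].

### 3.1. Eliminating the continuous variables

Minimizing over $x$ leaves a concave function of $y$. We cannot simply substitute the minimizer into a certificate, because the minimizer depends on the objective, whereas the space of functions being squared must not. The next lemma resolves this by magnifying the formulation around a generic point. The idea of magnification comes from Scheiderer's work on spectrahedral shadows [17]. The first part of the proof is the standard factorization argument [10, 15].

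**Lemma 3.** *Let $r:=\operatorname{sxc}(\mathrm{QP}(K^+_{p,m}))$. There is a space $\mathcal U$ of real functions on $\{0,1\}^m$, of dimension at most $pm(r^2+1)$, with the following property. If $\lambda$ is affine, $A\in\mathbb R^{p\times m}$, and*
$$
f(y)=\lambda(y)-\|Ay\|^2 \tag{6}
$$
*is nonnegative on $\{0,1\}^m$, then $f$ is a sum of squares of elements of $\mathcal U$.*

*Proof.* Write $\mathrm{QP}(K^+_{p,m})=\Pi(\{w:\mathcal M(w)\succeq0\})$ with $\Pi$ affine. After restricting $w$ to the affine hull of the feasible set and removing the common kernel of the feasible matrices, we may assume strict feasibility. By semidefinite duality, every affine function $\ell$ that is nonnegative on $\mathrm{QP}(K^+_{p,m})$ then satisfies
$$
\ell(\Pi(w))=\gamma+\langle Y,\mathcal M(w)\rangle
$$
for some $\gamma\ge0$ and $Y\succeq0$.

For each $y\in\{0,1\}^m$, choose a feasible preimage $w(x,y)$ of the lift of $(x,y)$ that is semialgebraic in $x\in[0,1]^p$. Let $Z(x,y):=\mathcal M(w(x,y))^{1/2}$, and let $\mathcal W$ be spanned by the constant $1$ and the entries of $Z$. Since $\langle Y,Z^2\rangle=\|Y^{1/2}Z\|_F^2$, every such $\ell$, viewed as a function of $(x,y)$, is a sum of squares from $\mathcal W$.

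A semialgebraic function is analytic outside a closed set of lower dimension [5]. Hence there is an open ball in $(0,1)^p$, with center $x^0$, on which $Z(\cdot,y)$ is analytic for all $y$. Restrict the elements of $\mathcal W$ to this ball.

The *initial form* of a nonzero element of $\mathcal W$ is its homogeneous Taylor term at $x^0$ of least degree that is nonzero for some $y$. By choosing a basis adapted to the filtration by order of vanishing, we obtain a basis $v_1,\dots,v_k$ of $\mathcal W$, with $k\le r^2+1$, whose initial forms $\bar v_1,\dots,\bar v_k$ are linearly independent. Let $e_i$ be the degree of $\bar v_i$. For all $(x,y)\in\mathbb R^p\times\{0,1\}^m$,
$$
v_i^\varepsilon(x,y):=\varepsilon^{-e_i}v_i(x^0+\varepsilon x,y)\longrightarrow\bar v_i(x,y)\qquad\text{as }\varepsilon\downarrow0.
$$

Now let $f$ be as in (6), and define
$$
F(x,y):=\|x\|^2-2x^\top Ay+\lambda(y)=\|x-Ay\|^2+f(y).
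$$
This function is nonnegative for binary $y$ and is affine in $y$. So it is nonnegative on $\mathbb R^p\times[0,1]^m$. For every $\varepsilon>0$, the linearization of $F((x-x^0)/\varepsilon,y)$ uses only the edges and loops of $K^+_{p,m}$ and has positive loop coefficients. It is therefore nonnegative on $\mathrm{QP}(K^+_{p,m})$. Thus there is $Y_\varepsilon\succeq0$ such that
$$
F(x,y)=v^\varepsilon(x,y)^\top Y_\varepsilon\,v^\varepsilon(x,y) \tag{7}
$$
whenever $x^0+\varepsilon x$ lies in the ball.

Choose finitely many points $(x,y)$ at which the vectors $\bar v(x,y)$ span $\mathbb R^k$. The sum of the matrices $v^\varepsilon(v^\varepsilon)^\top$ over these points converges to a positive definite matrix. Summing (7) over the same points therefore shows that $Y_\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Passing to a convergent subsequence, we obtain $F=\sum_jq_j^2$ with $q_j\in\operatorname{span}\{\bar v_1,\dots,\bar v_k\}$.

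For each $y$, the function $F$ is quadratic in $x$, so each $q_j$ has degree at most one in $x$. Since the $\bar v_i$ are homogeneous and independent, only those with $e_i\le1$ occur. Let $\mathcal U$ be spanned by the functions
$$
\bar v_i\quad(e_i=0),\qquad\qquad y_j\,\frac{\partial\bar v_i}{\partial x_l}\quad(e_i=1,\ j\in[m],\ l\in[p]).
$$
These depend only on $y$, and $\mathcal U$ does not depend on $f$. Each function $q_j(Ay,y)$ lies in $\mathcal U$, and $f(y)=F(Ay,y)=\sum_jq_j(Ay,y)^2$. ∎

### 3.2. Bounded polynomials along a chain

Let $N=2^q$. For $0\le n\le N$, let $\tau_n\in\{0,1\}^N$ consist of $n$ ones followed by zeros. We show that a bounded polynomial of low degree has small total variation along $\tau_0,\dots,\tau_N$. This is in the spirit of lower bounds for ordered search [3, 6], although we do not use those results.

**Lemma 4.** *Let $g$ be a complex polynomial of degree at most $d$ with $|g|\le1$ on $\{0,1\}^N$. Then*
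$$
|g(\tau_0)|+\sum_{n=1}^N|g(\tau_n)-g(\tau_{n-1})|\le B(d):=3\cdot32^d\binom{q+d}{d}.
$$

*Proof.* Pass to $\pm1$ coordinates and write $g=\sum_{|S|\le d}g_S\prod_{j\in S}y_j$. By multilinearity, $|g|\le1$ on $[-1,1]^N$.

We first bound $g$ at complex points. Let $y=u+\mathrm iv$, with $u,v$ real and $|y_j|\le1$ for all $j$. The polynomial $(\alpha,\beta)\mapsto g((\alpha u+\beta v)/2)$ is bounded by one on $[-1,1]^2$. By Bernstein's inequality, a univariate polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ is bounded by $\max_\pm|w\pm\sqrt{w^2-1}|^d$ at $w\in\mathbb C$. Applying this at $\alpha=2$ and at $\beta=2\mathrm i$ gives
$$
|g(y)|\le(2+\sqrt3)^d(2+\sqrt5)^d\le16^d. \tag{8}
$$

Give each $n\in[N]$ the $q$ binary digits of $n-1$ as its *address*, most significant digit first. For $l\in[q]$, let $I_l(n)$ be the set of indices whose address first differs from that of $n$ in position $l$. These sets are dyadic intervals that partition $[N]\setminus\{n\}$, and $\tau_n$ is constant on each of them.

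For $k\in\mathbb Z_{\ge0}^q$ with $\sum_lk_l<d$, let $g^k(n)$ be the sum of the coefficients $g_S$ over all $S\ni n$ such that $|S\cap I_l(n)|=k_l$ for every $l$. All monomials in this sum have the same value at $\tau_n$, and they change sign between $\tau_{n-1}$ and $\tau_n$. Hence
$$
|g(\tau_n)-g(\tau_{n-1})|\le2\sum_k|g^k(n)|. \tag{9}
$$

Fix $k$ and let $P$ be its support. Partition $[N]$ into at most $2^d$ classes according to the digits in the positions of $P$, and let $X$ be one class. For $j\notin X$, consider the first position of $P$ in which $j$ disagrees with $X$. Let $I(j)$ be the dyadic interval of indices that share the address of $j$ up to and including that position. For $n\in X$ and $l\in P$, we then have
$$
\{j\notin X:\ I(j)=I_l(n)\}=I_l(n). \tag{10}
$$

Let $\zeta$ and $\omega_I$, for all dyadic intervals $I$, be independent and uniform on the unit circle. For $n\in X$, choose $\sigma_n$ of modulus one with $\sigma_ng^k(n)=|g^k(n)|$. Define
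$$
y_j:=\omega_{I(j)}\quad(j\notin X),\qquad\qquad y_n:=\zeta\sigma_n\prod_{l\in P}\omega_{I_l(n)}^{-k_l}\quad(n\in X).
$$
The expectation of $\zeta^{-1}\prod_{j\in S}y_j$ vanishes unless $S$ meets $X$ in exactly one index $n$ and all factors $\omega_I$ cancel. By (10), this happens precisely when $S$ is counted in $g^k(n)$. In that case the expectation is $\sigma_n$. By (8),
$$
\sum_{n\in X}|g^k(n)|=\mathbb E[\zeta^{-1}g(y)]\le16^d.
$$
There are at most $2^d$ classes and at most $\binom{q+d}d$ vectors $k$. Summing (9) over $n$ completes the proof. ∎

### 3.3. A concave quadratic with no certificate of low degree

Let $N=2^q\ge4$. Take four blocks of binary variables $y_{ij}$, where $i\in[4]$ and $j\in[N]$. Put $n_i:=\sum_jy_{ij}$ and $s:=n_1+n_2+n_3+n_4-N/2$, and define
$$
f_N(y):=s(s-1)+4\sum_{i=1}^4\Big(\sum_{j=1}^N(2j-1)y_{ij}-n_i^2\Big).
$$
The first term is the knapsack polynomial studied by Grigoriev [11], and it is nonnegative because $s$ is an integer. Each term in parentheses lies in $[0,N^2/2]$ and vanishes when the $i$th block equals $\tau_{n_i}$. Hence
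$$
0\le f_N,\qquad f_N+\tfrac18\le M:=21N^2.
$$
The quadratic part of $f_N$ is
$$
\Big(\sum_in_i\Big)^2-4\sum_in_i^2=-(n_1+n_2-n_3-n_4)^2-(n_1-n_2+n_3-n_4)^2-(n_1-n_2-n_3+n_4)^2.
$$
So $f_N$ has the form (6) with $p=3$.

**Proposition 3.** *There is $c_0>0$ such that, for all sufficiently large $q$, the function $f_N+\frac18$ on $\{0,1\}^{4N}$ is not a sum of squares of polynomials of degree at most $c_0q$.*

*Proof.* Suppose that $f_N+\frac18=\|\psi\|^2$, where $\psi$ is a vector of real polynomials of degree at most $d$. Let $B:=B(2d)$. For $n\in\{0,\dots,N\}^4$, write $\psi(n)$ for the value of $\psi$ at $(\tau_{n_1},\dots,\tau_{n_4})$. Define
$$
H(n):=\|\psi(n+e_1)-\psi(n)\|^2
$$
if $n_1<N$, and $H(n):=0$ otherwise. For $0\le\sigma\le N$, let
$$
T(\sigma):=\sum_{n_1+n_2+n_3+n_4=\sigma}H(n),
$$
and for $0<\sigma<N$ let $T''(\sigma):=T(\sigma+1)-2T(\sigma)+T(\sigma-1)$. We establish three properties of the nonnegative function $T$ and then show that they are incompatible for small $d$.

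*The sum of $T$ is small.* Fix $n_2,n_3,n_4$, and consider the $N$ increments of $\psi$ as $n_1$ runs from $0$ to $N$. Apply Lemma 4 to $\langle u,\psi\rangle$ for each unit vector $u$. It follows that every signed sum of the increments has norm at most $B\sqrt M$. Averaging the squared norm over independent uniform signs gives $\sum_{n_1}H(n)\le B^2M$. Therefore
$$
\sum_{\sigma=0}^NT(\sigma)\le(N+1)^3B^2M. \tag{11}
$$

*The value $T''(N/2)$ is large.* We have $\|\psi(n)\|^2=\frac18$ when $s\in\{0,1\}$, and $\|\psi(n)\|^2=\frac{17}8$ when $s\in\{-1,2\}$. By the triangle inequality, $H(n)\le\frac12$ when $s=0$, and $H(n)\ge(\sqrt{17}-1)^2/8>1$ when $s=\pm1$. The sum defining $T(\sigma)$ has $\binom{\sigma+3}3$ terms. Hence
$$
T''(N/2)\ge\binom{N/2+4}3-\binom{N/2+3}3+\binom{N/2+2}3\ge\frac{N^3}{48}. \tag{12}
$$

*The function $T''$ changes slowly.* Let $\theta$ replace the first block of $y$ by $(1,y_{1,1},\dots,y_{1,N-1})$ and leave the other blocks unchanged. The polynomial
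$$
g(y):=\|\psi(\theta y)-\psi(y)\|^2
$$
has degree at most $2d$, is bounded by $4M$ on the cube, and equals $H(n)$ at $(\tau_{n_1},\dots,\tau_{n_4})$.

For $w\in\mathbb C$, consider the following functional on polynomials in one block:
$$
\phi\longmapsto\phi(\tau_0)+\sum_{n=1}^Nw^n\big(\phi(\tau_n)-\phi(\tau_{n-1})\big)=(1-w)\sum_{n=0}^N\phi(\tau_n)w^n+\phi(\tau_N)w^{N+1}.
$$
Applying it to the four blocks of $g$ in turn gives a polynomial $\Phi(w)$ with
$$
\Phi(w)\equiv(1-w)^4\sum_{\sigma=0}^NT(\sigma)w^\sigma\pmod{w^{N+1}}.
$$
For $|w|=1$, Lemma 4 shows that each application multiplies the maximum modulus on the cube by at most $B$. So $|\Phi(w)|\le4MB^4$ on the unit circle.

For $3\le\sigma\le N$, the difference $T''(\sigma-1)-T''(\sigma-2)$ is the sum of the coefficients of $w^0,\dots,w^\sigma$ in $\Phi$. This sum equals
$$
\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(e^{\mathrm i\alpha})\sum_{j=0}^\sigma e^{-\mathrm ij\alpha}\,d\alpha.
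$$
The inner sum has modulus at most $\min\{N+1,\pi/|\alpha|\}$. Consequently,
$$
|T''(\sigma-1)-T''(\sigma-2)|\le K:=4MB^4\big(1+\ln(N+1)\big). \tag{13}
$$

*Conclusion.* Let $J:=\lceil N^3/(96K)\rceil$. Since $K\ge84N^2$, we have $J\le N/2$. By (12) and (13), $T''(N/2+i)\ge N^3/96$ whenever $|i|<J$. Thus, for $1\le j\le J$,
$$
T(N/2+j)+T(N/2-j)=2T(N/2)+\sum_{|i|<j}(j-|i|)\,T''(N/2+i)\ge\frac{j^2N^3}{96}.
$$
Summing over $j$ and comparing with (11) gives $J^3=O(B^2N^2)$. On the other hand, $J=\Omega(N/(B^4q))$ by definition. Therefore
$$
2^q=N=O(B^{14}q^3). \tag{14}
$$
If $d=\lfloor c_0q\rfloor$ with $c_0\le\frac12$, then $\log_2B(2d)=O(c_0\log(1/c_0))\,q+O(1)$. For sufficiently small $c_0$ and large $q$, this is less than $q/20$, contradicting (14). ∎

### 3.4. From degree to size

A function $D:\{0,1\}^k\to\mathbb R$ is a *pseudo-density of degree $2d$* if $\mathbb E[D]=1$ and $\mathbb E[Dg^2]\ge0$ for all $g$ of degree at most $d$. Here expectations are taken under the uniform distribution. For $f:\{0,1\}^k\to\mathbb R_{\ge0}$, let $M_m^f$ be the matrix with entries $f(y_S)$, whose rows are indexed by the $k$-subsets $S\subseteq[m]$ and whose columns are indexed by $y\in\{0,1\}^m$. Its *positive semidefinite rank* $\operatorname{rk}_{\rm psd}(M_m^f)$ is the least order of positive semidefinite matrices $X_S,Y_y$ with $f(y_S)=\langle X_S,Y_y\rangle$.

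**Proposition 4** ([15, Theorem 3.8]). *There is a constant $c_1>0$ with the following property. Let $f:\{0,1\}^k\to[0,1]$, let $\varepsilon\in(0,1]$, and let $D$ be a pseudo-density of degree $2d$ with $\mathbb E[Df]<-\varepsilon$. Then, for all $m\ge2k$,*
$$
\operatorname{rk}_{\rm psd}(M_m^f)\ge\left(\frac{c_1\varepsilon m}{dk^2\|D\|_\infty\log m}\right)^{d/2}\left(\frac{\varepsilon}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb E[f]}.
$$

*Proof of Theorem 3.* Let $q:=\lfloor\gamma\sqrt{\log m}\rfloor$ for a small constant $\gamma>0$. Put $N:=2^q$, $k:=4N$ and $d:=\lfloor c_0q\rfloor$.

The sums of squares of polynomials of degree at most $d$ form a closed convex cone in the space of functions of degree at most $2d$ on $\{0,1\}^k$. By Proposition 3, some linear functional $\mathcal L$ is nonnegative on this cone and negative at $f_N+\frac18$.

Let $\chi_S:=\prod_{j\in S}(1-2y_j)$. If $|S|\le2d$, split $S$ into two sets $S_1,S_2$ of size at most $d$. The identities $(\chi_{S_1}\pm\chi_{S_2})^2=2\pm2\chi_S$ give $|\mathcal L(\chi_S)|\le\mathcal L(1)$. So $\mathcal L(1)>0$, and we may assume that $\mathcal L(1)=1$. Then
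$$
D:=\sum_{|S|\le2d}\mathcal L(\chi_S)\chi_S
$$
is a pseudo-density of degree $2d$ with $\mathbb E[Df_N]<-\frac18$. Moreover, $\|D\|_\infty\le(k+1)^{2d}=2^{O(q^2)}$, which is at most $m^{1/4}$ if $\gamma$ is small enough.

Apply Proposition 4 with $f:=f_N/M$ and $\varepsilon:=1/(8M)$. The quantities $d$, $k$ and $1/\varepsilon$ are all $m^{o(1)}$. Also, $f_N\ge8$ whenever $(y_{1,1},y_{1,2})=(0,1)$, so $\mathbb E[f]\ge2/M$. For large $m$, we obtain
$$
\operatorname{rk}_{\rm psd}(M_m^f)\ge m^{d/4-1}.
$$

On the other hand, each function $y\mapsto f(y_S)$ is nonnegative and has the form (6) with $p=3$. Let $u(y)$ be the vector of values of a basis of the space $\mathcal U$ of Lemma 3. That lemma gives matrices $X_S\succeq0$ with $f(y_S)=\langle X_S,u(y)u(y)^\top\rangle$. Writing $r:=\operatorname{sxc}(\mathrm{QP}(K^+_{3,m}))$, we conclude that
$$
3m(r^2+1)\ge\dim\mathcal U\ge m^{d/4-1}.
$$
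Since $d=\Omega(\sqrt{\log m})$, the theorem follows. ∎

Theorems 1 and 3 concern exact formulations. For bounded treewidth, discretizing the variables still gives polynomial-size linear programs with inverse-polynomial additive error relative to the size of the coefficients [4].

We leave two questions open. The first is the true order of $\operatorname{sxc}(\mathrm{QP}(K^+_{3,m}))$. The second is whether $\mathrm{QP}(K^+_{2,m})$ has a formulation of polynomial size. The proof of Proposition 3 needs four blocks to control the variation of $T''$, and so it does not apply to two plus nodes.
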